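# Barrier Penalty Approach to Problems with Linear Constraints: Rates with a Constraint-Free Leading Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a nonsmooth convex function under $m$ linear inequalities, using at most one subgradient and one constraint per iteration. For this setting, Nedić and Tatarenko obtained the rates $O(\ln^{1/2+\epsilon}k/\sqrt k)$ and $O(\ln^{\epsilon}k/k)$ for convex and strongly convex objectives, with constants that grow with $m$ and with the Hoffman constant. We replace their Huber penalty by a shifted barrier, which also decides how constraints are sampled. The rates become $O(1/\sqrt k)$ and $O(1/k)$, with leading constants independent of $m$, the Hoffman constant and the multipliers. The largest constraint violation decays faster, as $O(1/k)$ and $O(1/k^{3/2})$. We also prove non-asymptotic estimates free of logarithmic factors. Over a wide parameter range, these are optimal among methods that move along subgradients and normals of violated constraints.

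## 1. Introduction

The subject of this paper is the problem

$$\min f(x)\quad\text{s.t.}\quad r_i(x):=\langle a_i,x\rangle-b_i\le0,\quad i=1,\dots,m,\tag{1}$$

with a convex, possibly nonsmooth $f:\mathbb R^n\to\mathbb R$ and unit vectors $a_i$. For large $m$, projecting on the feasible set is expensive. We therefore measure work in *iterations*, each consisting of at most one subgradient evaluation, access to at most one constraint, and $O(n)$ arithmetic operations. A pass over the constraints counts as $m$ iterations.

Nedić and Tatarenko [1] analyzed a random incremental method with time-varying Huber penalties. For an averaged iterate $\hat x_k$, they bound $|\mathbb Ef(\hat x_k)-f^*|$ by $O(\ln^{1/2+\epsilon}k/\sqrt k)$, and by $O(\ln^\epsilon k/k)$ under strong convexity. Their constants depend on $m$ and on the Hoffman constant $\beta$. Their infeasibility estimate takes effect once a logarithmically growing penalty exceeds a multiple of $m\beta$.

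Removing the logarithms alone would not be new. Random projection methods [2, 3] reach the orders $1/\sqrt k$ and $1/k$, but a regularity constant of the constraints multiplies the rate. Chakraborty and Nedić [4] offset it by taking many feasibility steps per subgradient. In [5, 6] the multipliers enter the leading term, while the accelerated penalty method of [7] needs a smooth or proximable objective.

The strongest competing bounds come from other techniques. Let $f$ be $M$-Lipschitz, let $R$ bound the initial distance to a solution, and let $\Lambda\ge M$ bound the $\ell_1$-norm of a multiplier vector. The table gives the number of iterations for accuracy $\epsilon\le1$ when $M=R=1$. Its first three rows apply the cited methods to the exact penalty $f+2\Lambda\max_i(r_i)_+$, and $\tilde O$ hides logarithms.

| Method | Objective | Iterations |
|---|---|---|
| Sliding with smoothing [8]; see also [9] | nonsmooth | $\tilde O(\epsilon^{-2}+m\Lambda/\epsilon)$ |
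| Ball acceleration [11] | nonsmooth | $\tilde O(\Lambda^2\epsilon^{-2}+m(\Lambda/\epsilon)^{2/3})$ |
| Ball acceleration [10] | smooth | $\tilde O(m(\Lambda/\epsilon)^{2/3}+\sqrt m\,\Lambda/\epsilon)$ |
| **Proposition 2** | nonsmooth, stochastic | $O(\epsilon^{-2}+m(\Lambda/\epsilon)^{2/3}+\sqrt m\,\Lambda/\epsilon)$ |

Our bound is the cost of the unconstrained problem plus the cost known for smooth objectives, with the logarithms removed. For $\Lambda=\sqrt m$ and $\epsilon=1/m$ it is $O(m^2)$, while the first two rows give $m^{5/2}$ and $m^3$. We are not aware of an earlier bound of this form. Recent results for matrix games and smooth losses [12, 13] use sketching or count matrix–vector products, and do not treat a general nonsmooth $f$.

Several ingredients are borrowed. The inner step is a randomized primal-dual coordinate step as in [17, 18]. Freezing a sampling distribution inside a ball comes from [10], and using both the average and the last inner iterate comes from [8]. Favoring violated constraints goes back to [14, 15], and was recently tested numerically on the method of [1] in [16]. Shifted barriers appear in [19], inverse-power potentials remove logarithms in [20], and our restarts follow [21]. What we add is a barrier whose value pays for the sampling effort that its curvature requires, together with stopping rules under which a potential function pays for the passes over the constraints.

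Section 2 introduces the penalty and Section 3 its parameters. Section 4 contains the method and its rates. Section 5 gives lower bounds, and Section 6 closes the paper.

## 2. Problem Formulation and the Barrier Penalty

Let $A$ have rows $a_i^\top$, and write $r(x)=Ax-b$. We measure infeasibility by $v(x)=\max_i r_i(x)_+$. The letter $C$ denotes absolute constants.

**Assumption 1.** The function $f$ is strongly convex with a constant $\mu\ge0$, where $\mu=0$ means merely convex. Problem (1) has a solution $x^*$, with value $f^*$.

**Assumption 2.** At any $x$, an oracle returns a vector $g$ such that, conditionally on the past,
$$\mathbb Eg\in\partial f(x),\qquad \mathbb E\|g\|^2\le(M+M_1\|x-x^*\|)^2 .$$

These conditions are implied by the bounded level sets and linear subgradient growth assumed in [1]. They also allow noise. The subgradient inequalities at $x$ and $x^*$ give

$$|f(x)-f^*|\le(M+M_1\|x-x^*\|)\,\|x-x^*\|.\tag{2}$$

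Since $f$ is finite and the constraints are affine, there is $\lambda\ge0$ with $-A^\top\lambda\in\partial f(x^*)$ and $\langle\lambda,r(x^*)\rangle=0$ [22, Section 28]. Hence

$$f(x)-f^*+\langle\lambda,r(x)\rangle\ge\tfrac\mu2\|x-x^*\|^2\qquad\text{for all }x.\tag{3}$$

For parameters $\gamma,\delta>0$ and a scalar $q<\delta/\gamma$, define

$$\nu(q)=\frac1{1-\gamma q_+/\delta},\qquad h(q)=\delta^2(\nu(q)-1)^2,\qquad\omega(q)=\nu(q)^2 .$$

Like a one-sided Huber loss, $h$ is first zero and then approximately quadratic. It then blows up at $\delta/\gamma$, where a Huber loss would turn linear. The function $\omega$ will be the sampling weight.

**Lemma 1.** *The function $h$ is convex, nondecreasing and continuously differentiable. For every $q<\delta/\gamma$:*

*(a) $\omega(q)\le2+2h(q)/\delta^2$ and $h'(q)=2\gamma\omega(q)\sqrt{h(q)}$.*

*(b) If $d\le\delta/(\gamma\omega(q))$ and $\tilde d\ge d$, then $q+d/2<\delta/\gamma$, $\omega(q+d/2)\le4\omega(q)$, and*
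$$h(q+d/2)\le h(q)+\tfrac12h'(q)\tilde d+12\gamma^2\omega(q)^2\tilde d^{\,2}.$$

*(c) For $c\ge0$, we have $cq_+\le\frac12h(q)+\min\{c\delta/\gamma,\ c^2/(2\gamma^2)\}$.*

*Proof.* For $q>0$,
$$h'=2\gamma\delta(\nu-1)\nu^2,\qquad 0\le h''=\gamma^2(6\nu^4-4\nu^3)\le6\gamma^2\omega^2 .$$
Together with $\nu^2\le2+2(\nu-1)^2$, this proves the first claim and (a).

For (b), let $\bar d=\delta/(\gamma\omega(q))$. Every $q'\le q+\bar d/2$ satisfies
$$1-\frac{\gamma q'_+}{\delta}\ge\frac1{\nu(q)}-\frac1{2\nu(q)^2}\ge\frac1{2\nu(q)} .$$
On this half-line, therefore, $\omega\le4\omega(q)$ and $h'$ is Lipschitz with constant $96\gamma^2\omega(q)^2$. Put $d'=\min\{\tilde d,\bar d\}\ge d$. Then
$$h(q+d/2)\le h(q+d'/2)\le h(q)+\tfrac12h'(q)d'+12\gamma^2\omega(q)^2d'^2 .$$
It remains to use $h'(q)\ge0$, $d'\le\tilde d$ and $|d'|\le|\tilde d|$.

Part (c) follows from $q_+<\delta/\gamma$ and $h(q)\ge\gamma^2q_+^2$. ∎

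For a vector $q$, let $H(q)=\sum_ih(q_i)$. Part (c) yields

$$\langle\lambda,q_+\rangle\le\tfrac12H(q)+\Gamma,\qquad\Gamma:=\min\Big\{\frac{\delta\|\lambda\|_1}{\gamma},\ \frac{\|\lambda\|_2^2}{2\gamma^2}\Big\}.\tag{4}$$

## 3. Time-varying Penalty Parameters

The method consists of *runs*. Within a run, a clock $t$ increases from $0$ to a horizon $S$. The penalized function at time $t$ is $f(x)+t^{-1}H(t\,r(x))$, and its domain $\{x: v(x)<\delta/(\gamma t)\}$ shrinks toward the feasible set.

Between runs, we change $S,\gamma,\delta$ and a stepsize bound $s$. Choose tuning constants $\hat M,\hat R>0$ and $\hat\Lambda\ge0$. For $K>0$, let

$$\theta(K)=\max\Big\{\Big(\frac mK\Big)^{3/2},\frac{\sqrt m}K\Big\},\qquad\eta(K)=\frac{\hat M}{\sqrt K}+\hat\Lambda\,\theta(K),$$

$$\rho(K)=\begin{cases}\hat R&\text{if }\mu=0,\\ 32\,\eta(K)/\mu&\text{if }\mu>0.\end{cases}$$

A run with nominal budget $K\ge m$ uses

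$$S=\frac{\rho(K)}{\eta(K)},\qquad s=\frac SK,\qquad\gamma=\frac K{mS},\qquad\delta=\frac{\rho(K)}{\sqrt{\min\{m,K/m\}}}.\tag{5}$$

Substitution shows that

$$\frac Ss=\gamma Sm=K,\qquad\delta\le\rho(K),\qquad\frac\delta{\gamma S}=\rho(K)\theta(K),\qquad\frac{m+\gamma S}{\delta^2}\le\frac{2K}{\rho(K)^2}.\tag{6}$$

## 4. Random Incremental Barrier Algorithm

We first describe one run, with starting point $z^0$ and arbitrary $S,s,\gamma,\delta>0$. It keeps a center $z$, the clock $t$, and a weighted sum $u$ of iterates. Initially $z=z^0$, $t=0$ and $u=0$. While $t<S$, it performs the following *epoch*.

1. Compute $r(z)$ and $q=Au-tb$. If $r_i(z)>\delta$ for some $i$, choose one such $i$, replace $z$ by $z-r_i(z)a_i$, and end the epoch. We call this a *projection epoch*.

2. Otherwise, set $w_0=z$ and
$$\omega_i=\omega(q_i),\quad W=\sum_i\omega_i,\quad p_i=\frac{\omega_i}W,\quad L_i=(16\gamma\omega_i)^2,\quad y_{0,i}=h'(q_i).$$

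3. For $\ell=0,1,\dots$, perform an *inner step*. With $\delta/0=\infty$, set
$$s_\ell=\min\Big\{s,\ \frac1{32\gamma W},\ \frac\delta{\|A^\top y_\ell\|},\ 2(S-t)\Big\},\qquad x_\ell=w_\ell-s_\ell A^\top y_\ell .$$
Obtain $g_\ell$ from the oracle at $x_\ell$, draw $i=i_\ell$ from the distribution $p$, and set
$$\Delta_{\ell,i}=\max\Big\{-y_{\ell,i},\ \frac{s_\ell L_i}{p_i}r_i(x_\ell)\Big\},\tag{7}$$
$$y_{\ell+1}=y_\ell+\Delta_{\ell,i}e_i,\qquad w_{\ell+1}=x_\ell-s_\ell\Big(g_\ell+\frac{\Delta_{\ell,i}}{p_i}a_i\Big),$$
where $e_i$ is the $i$th coordinate vector. Add $s_\ell/2$ to $t$ and $s_\ell x_\ell/2$ to $u$. Leave the loop, with $\tau=\ell+1$, if one of these tests succeeds:
   - **(T1)** $t=S$.
   - **(T2)** $\|w_{\ell+1}-z\|\ge\delta$.
   - **(T3)** For some $j$ such that $\lceil1/p_j\rceil$ divides $\ell+1$, we have $\sum_{\ell'\le\ell}s_{\ell'}r_j(x_{\ell'})\ge\delta/(2\gamma\omega_j)$.

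4. Replace $z$ by $(z+w_\tau)/2$.

The output of the run is $\bar x=u/S$.

We maintain $A^\top y_\ell$ and the epoch's sums $\sum s_\ell$ and $\sum s_\ell x_\ell$. An inner step then costs one iteration, and so does checking one index in (T3). There are at most $\sum_j\tau p_j=\tau$ such checks. Sampling and scheduling the checks need only an alias table and a table of due times. Thus an epoch costs at most $C(m+\tau)$ iterations, and the working memory is $O(m+n)$.

### 4.1. Preliminary results

A superscript $+$ marks values at the end of an epoch. With $d_i=\sum_{\ell<\tau}s_\ell r_i(x_\ell)$, we have $q_i^+=q_i+d_i/2$. We first check that the barrier is never reached.

**Lemma 2.** *If all $q_i<\delta/\gamma$ at the start of an epoch, then surely $d_i\le\delta/(\gamma\omega(q_i))$ and $q_i^+<\delta/\gamma$ for all $i$. This remains true if the inner loop is stopped early.*

*Proof.* A projection epoch leaves $q$ unchanged. In any other epoch, for $\ell<\tau$,
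$$r_i(z)\le\delta,\qquad\|w_\ell-z\|\le\delta,\qquad\|x_\ell-w_\ell\|\le\delta .$$
Hence $s_\ell r_i(x_\ell)\le3\delta/(32\gamma W)$.

Let $\tau'\ge0$ be the largest multiple of $\lceil1/p_i\rceil$ below $\tau$. The loop did not stop after $\tau'$ steps, so the first $\tau'$ terms of $d_i$ sum to less than $\delta/(2\gamma\omega_i)$. At most $\lceil1/p_i\rceil\le2W/\omega_i$ terms remain, and they sum to at most $3\delta/(16\gamma\omega_i)$. Now apply Lemma 1(b). ∎

To justify optional stopping, we temporarily *cap* the run. Once the number of inner steps plus projections reaches a fixed integer $N$, we close the current epoch and halt. Each $\omega_i$ grows at most fourfold per epoch, so $y_\ell$ and the quantities (7) are bounded by deterministic constants. By Assumption 2 and induction, all iterates are square integrable. In view of (2), every expectation below is finite.

Define
$$U=\tfrac12\|z-x^*\|^2+H(q),\qquad\bar M=M+2M_1\delta .$$

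**Lemma 3.** *For each epoch of the capped run, there is a random variable $D\ge0$ with the following properties. Here $U$ and $t$ are the values at the start of the epoch, and expectations are conditional on the history up to that point.*

*(a)* $\displaystyle\mathbb E\Big[U^++D+\tfrac12\sum_{\ell<\tau}s_\ell(f(x_\ell)-f^*)\Big]\le U+s\,(2\bar M^2+4M_1^2U)\,\mathbb E[t^+-t].$

*(b)* $U\le2(U^++D)$.

*(c) $D\ge\frac14\sum_{\ell<\tau}\|x_\ell-w_\ell\|^2$. Also, $D\ge\delta^2/8$ if the epoch is a projection epoch or is ended by (T2) or (T3).*

*Proof.* In a projection epoch, $\tau=0$ and $\|z^+-x^*\|^2\le\|z-x^*\|^2-\delta^2$. Then $D=U-U^+$ has all the properties.

Consider any other epoch. Let $\mathbb E_\ell$ denote expectation given the history before $g_\ell$ and $i_\ell$ are drawn. This history determines $s_\ell$ and $x_\ell$. For the analysis, define $\Delta_{\ell,i}$ by (7) for every $i$, and put
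$$\hat y_\ell=y_\ell+\Delta_\ell\ge0,\qquad\tilde r_{\ell,i}=\frac{p_i\Delta_{\ell,i}}{L_i},\qquad\tilde d_i=\sum_{\ell<\tau}\tilde r_{\ell,i}.$$
By (7), $\tilde r_{\ell,i}\ge s_\ell r_i(x_\ell)$, with equality whenever $\hat y_{\ell,i}>0$. Therefore

$$\tilde d_i\ge d_i,\qquad\hat y_{\ell,i}\tilde r_{\ell,i}=s_\ell\hat y_{\ell,i}r_i(x_\ell).\tag{8}$$

*Step 1: the multipliers.* Let
$$P_i=\frac{\mathbb E(y_{\tau,i}-y_{0,i})^2}{L_i},\qquad Q_i=\mathbb E\sum_{\ell<\tau}\frac{p_i\Delta_{\ell,i}^2}{L_i}.$$
Coordinate $i$ is updated with probability $p_i$, so
$$\mathbb E_\ell(y_{\ell+1,i}-y_{0,i})^2-(y_{\ell,i}-y_{0,i})^2=2L_i(\hat y_{\ell,i}-y_{0,i})\tilde r_{\ell,i}-p_i\Delta_{\ell,i}^2 .$$
Summing up to the bounded stopping time $\tau$ and using (8), we get
$$\mathbb E\sum_{\ell<\tau}s_\ell\hat y_{\ell,i}r_i(x_\ell)=y_{0,i}\,\mathbb E\tilde d_i+\tfrac12(P_i+Q_i).$$
Next,
$$y_{\tau,i}-y_{0,i}-L_i\tilde d_i=\sum_{\ell<\tau}\Delta_{\ell,i}\big(\mathbf 1_{\{i_\ell=i\}}-p_i\big)$$
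is a stopped martingale with second moment at most $L_iQ_i$. It follows that $L_i\,\mathbb E\tilde d_i^{\,2}\le2(P_i+Q_i)$. Consequently,

$$\mathbb E\sum_{\ell<\tau}s_\ell\hat y_{\ell,i}r_i(x_\ell)\ge\mathbb E\big[h'(q_i)\tilde d_i+32\gamma^2\omega_i^2\tilde d_i^{\,2}\big]+\tfrac14Q_i.\tag{9}$$

*Step 2: the iterates.* The definitions of $x_\ell$ and $w_{\ell+1}$ give
$$\tfrac12\|x_\ell-x^*\|^2=\tfrac12\|w_\ell-x^*\|^2-s_\ell\langle A^\top y_\ell,x_\ell-x^*\rangle-\tfrac12\|x_\ell-w_\ell\|^2$$
and
$$\begin{aligned}\tfrac12\mathbb E_\ell\|w_{\ell+1}-x^*\|^2\le{}&\tfrac12\|x_\ell-x^*\|^2-s_\ell\langle\mathbb E_\ell g_\ell+A^\top\Delta_\ell,x_\ell-x^*\rangle\\&+s_\ell^2\,\mathbb E_\ell\|g_\ell\|^2+s_\ell^2\sum_i\frac{\Delta_{\ell,i}^2}{p_i}.\end{aligned}$$
We add these relations and use three facts:

- By convexity, $\langle\mathbb E_\ell g_\ell,x_\ell-x^*\rangle\ge f(x_\ell)-f^*$.
- Since $\hat y_\ell\ge0$ and $r(x^*)\le0$, we have $\langle A^\top\hat y_\ell,x_\ell-x^*\rangle\ge\langle\hat y_\ell,r(x_\ell)\rangle$.
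- Since $s_\ell\le1/(32\gamma W)=p_i/(2\sqrt{L_i})$, we have $s_\ell^2/p_i\le p_i/(4L_i)$.

After summation over $\ell<\tau$, the terms containing $\Delta_{\ell,i}^2$ have expectation at most $\frac14\sum_iQ_i$. They are cancelled by (9), which leaves

$$\begin{aligned}\mathbb E\Big[&\tfrac12\|w_\tau-x^*\|^2+\sum_{\ell<\tau}\Big(s_\ell(f(x_\ell)-f^*)+\tfrac12\|x_\ell-w_\ell\|^2\Big)\\&+\sum_i\big(h'(q_i)\tilde d_i+32\gamma^2\omega_i^2\tilde d_i^{\,2}\big)\Big]\le\tfrac12\|z-x^*\|^2+\mathbb E\sum_{\ell<\tau}s_\ell^2\|g_\ell\|^2.\end{aligned}\tag{10}$$

*Step 3: the half step.* Let
$$\tilde H=\sum_i\big(h(q_i)+\tfrac12h'(q_i)\tilde d_i+16\gamma^2\omega_i^2\tilde d_i^{\,2}\big),$$
and define $D$ by

$$U^++D=\tfrac14\|z-x^*\|^2+\tfrac14\|w_\tau-x^*\|^2+\tilde H+\tfrac14\sum_{\ell<\tau}\|x_\ell-w_\ell\|^2.\tag{11}$$

As $\|x_\ell-z\|\le2\delta$, we have $\mathbb E_\ell\|g_\ell\|^2\le2\bar M^2+4M_1^2U$. Also $\frac12\sum_{\ell<\tau} s_\ell^2\le s(t^+-t)$. Halving (10) and adding $\frac14\|z-x^*\|^2+H(q)$ to both sides proves (a).

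By Lemma 1(a) and completion of the square, $\tilde H\ge\frac{63}{64}H(q)$. Hence (11) implies (b).

Finally, the parallelogram identity, Lemma 2, relation (8) and Lemma 1(b) give
$$D\ge\tfrac18\|w_\tau-z\|^2+4\gamma^2\sum_i\omega_i^2\tilde d_i^{\,2}+\tfrac14\sum_{\ell<\tau}\|x_\ell-w_\ell\|^2 .$$
Under (T2), the first term is at least $\delta^2/8$. Under (T3), $\tilde d_j\ge d_j\ge\delta/(2\gamma\omega_j)$ for some $j$, so the second term is at least $\delta^2$. This proves (c) and $D\ge0$. ∎

### 4.2. Almost sure termination and in-expectation estimates

We now sum over the epochs and remove the cap.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and put*
$$\Psi=e^{16sSM_1^2}\Big(\tfrac12\|z^0-x^*\|^2+2sS\bar M^2+\Gamma\Big).$$
*The run terminates almost surely, and its expected number of iterations is at most*
$$C\Big(\frac Ss+m+\gamma Sm+(m+\gamma S)\frac\Psi{\delta^2}\Big).$$
*Its output satisfies*
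$$v(\bar x)<\frac\delta{\gamma S},\qquad\mathbb E|f(\bar x)-f^*|\le\frac{2\Psi}S,\qquad\mu\,\mathbb E\|\bar x-x^*\|^2\le\frac{2\Psi}S .$$

*Proof. Step 1: the potential.* Consider the capped run. For $t\in(0,S]$, let $U(t)$ be the value of $U$ at the start of the epoch in which the clock first reaches or passes $t$. Set $U(t)=0$ if this never happens.

Let $U_{\rm end}$ and $q$ be the final values, and let $D_{\rm tot}$ be the sum of the variables $D$. Summing over all inner steps of the run, define
$$J=\tfrac12\sum s_\ell(f(x_\ell)-f^*)+\langle\lambda,q_+\rangle .$$
Since $q=\frac12\sum s_\ell r(x_\ell)$, relation (3) shows that $J\ge0$. Lemma 3(a) and (4) give

$$\mathbb E\big[J+\tfrac12U_{\rm end}+D_{\rm tot}\big]\le\psi(S),\tag{12}$$

where
$$\psi(t)=\tfrac12\|z^0-x^*\|^2+2sS\bar M^2+\Gamma+4sM_1^2\int_0^t\mathbb EU(t')\,dt' .$$

Fix $t\in(0,S]$. Consider a second capped run with horizon $t$, the same $s,\gamma,\delta$, and the same random draws. The two runs coincide before the step in which the clock reaches $t$. They therefore have the same $U(t')$ for all $t'\le t$, and the second run satisfies (12) with right side $\psi(t)$.

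In the second run, $U(t)$ is either zero or the value of $U$ at the start of the last epoch. Lemma 3(b) thus gives $\mathbb EU(t)\le4\psi(t)$. By Gronwall's inequality,

$$\psi(t)\le\Psi,\qquad\mathbb EU(t)\le4\Psi\qquad\text{for all }t\in(0,S].\tag{13}$$

*Step 2: the work.* Every epoch except possibly the last is a projection epoch or is ended by (T2) or (T3). By Lemma 3(c), there are at most $1+8D_{\rm tot}/\delta^2$ epochs.

By the same lemma, at most $4D_{\rm tot}/\delta^2$ inner steps have $s_\ell=\delta/\|A^\top y_\ell\|$. At most one has $s_\ell=2(S-t)$. Every other step satisfies $1\le s_\ell(1/s+32\gamma W)$, and $W\le2m+2U/\delta^2$ by Lemma 1(a). A step advances the clock by $s_\ell/2$, so the number of these other steps is at most
$$\frac{2S}s+128\gamma\int_0^S\Big(m+\frac{U(t)}{\delta^2}\Big)dt .$$
With (12) and (13), this proves the stated work bound uniformly in $N$. By monotone convergence it holds without the cap, so the run terminates almost surely. Fatou's lemma then gives $\mathbb E[J+\frac12U_{\rm end}]\le\Psi$ for the uncapped run.

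*Step 3: the output.* At termination $q=S\,r(\bar x)$, so Lemma 2 gives the bound on $v(\bar x)$. Jensen's inequality, (3) and (4) yield
$$-\Gamma-\tfrac12U_{\rm end}\le-\langle\lambda,q_+\rangle\le S(f(\bar x)-f^*)\le J,\qquad\tfrac{\mu S}2\|\bar x-x^*\|^2\le J .$$
Taking expectations and using $\Gamma\le\Psi$ completes the proof. ∎

### 4.3. Convergence rate results

Fix $x_0\in\mathbb R^n$ and let $R=\|x_0-x^*\|$. Perform runs $j=0,1,\dots$ with the parameters (5) for $K_j=2^jm$, and denote their outputs by $\bar x_j$. If $\mu=0$, each run starts at $z_j^0=x_0$. If $\mu>0$, run $j$ starts at $z_j^0=\bar x_{j-1}$, where $\bar x_{-1}=x_0$.

The lengths of the runs are random. To obtain rates at a deterministic iteration count, we execute five independent copies of this sequence, giving them iterations in turn. After $k$ iterations in total, **the output $\hat x_k$** is a finished $\bar x_j$ with the largest index $j$ among the copies. It is $x_0$ if no run has finished.

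Let $\Psi_j$ and $S_j$ be the values of $\Psi$ and $S$ in run $j$, and put
$$\mathcal E(x)=|f(x)-f^*|+\mu\|x-x^*\|^2,\qquad\chi_j=\frac{\mathbb E\Psi_j}{\rho(K_j)^2},\qquad\kappa_j=\frac{M_1S_j}{\sqrt{K_j}} .$$
Apply Proposition 1 conditionally on $z_j^0$, and use (6). Run $j$ takes at most $C(1+\chi_j)K_j$ iterations in expectation, and

$$\mathbb E\,\mathcal E(\bar x_j)\le4\chi_j\,\rho(K_j)\eta(K_j),\qquad v(\bar x_j)\le\rho(K_j)\theta(K_j).\tag{14}$$

Since $\sqrt K\eta(K)\ge\hat M$, the definition of $\Psi$ also gives

$$\chi_j\le e^{16\kappa_j^2}\bigg[\frac{\mathbb E\|z_j^0-x^*\|^2}{2\rho(K_j)^2}+2\Big(\frac M{\hat M}+2\kappa_j\Big)^2+\frac{\|\lambda\|_1\theta(K_j)}{\eta(K_j)}\bigg].\tag{15}$$

All $\chi_j$ are finite, by induction. The multipliers appear only in the last term of (15), which tends to zero.

**Lemma 4.** *Suppose that $\chi_j\le\bar\chi$ for all large $j$. Then $\mathcal E(\hat x_k)\to0$ and $v(\hat x_k)\to0$ almost surely. With $c=C(1+\bar\chi)^4$,*
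$$\mathbb E\,\mathcal E(\hat x_k)\le c\,\rho(k)\eta(k)+O(k^{-4}),\qquad\mathbb Ev(\hat x_k)\le c\,\rho(k)\theta(k)+O(k^{-4}).$$
*If $\chi_j\le\bar\chi$ for all $j$, $\mathcal E(x_0)\le\rho(m)\eta(m)$ and $R\le\rho(m)$, then both estimates hold for all $k\ge m$ without the $O(k^{-4})$ terms.*

*Proof.* The bounds (14) are summable in $j$, and every run terminates almost surely. This gives the almost sure convergence.

Let $T_j$ be the number of iterations one copy needs to finish runs $0,\dots,j$. If $\hat x_k$ is the output $\bar x_j$ of a given copy, then $T_{j+1}\ge k/5$ in each of the other four. Independence and Markov's inequality give

$$\mathbb E\,\mathcal E(\hat x_k)\le5\sum_{j\ge-1}\mathbb E\,\mathcal E(\bar x_j)\,\min\Big\{1,\Big(\frac{5\,\mathbb ET_{j+1}}k\Big)^4\Big\}.\tag{16}$$

For large $j$, we have $5\,\mathbb ET_{j+1}\le c_1K_j$ with $c_1=C(1+\bar\chi)\ge1$. The finitely many other indices contribute $O(k^{-4})$ to (16).

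Let $\phi=\rho\eta$ and $K^*=k/c_1$. The function $K^{1/2}\phi(K)$ is nonincreasing and $K^3\phi(K)$ is nondecreasing. Hence
$$\begin{aligned}\sum_j\phi(K_j)\min\Big\{1,\Big(\frac{K_j}{K^*}\Big)^4\Big\}&\le\phi(K^*)\Big(\sum_{K_j<K^*}\frac{K_j}{K^*}+\sum_{K_j\ge K^*}\sqrt{\frac{K^*}{K_j}}\Big)\\&\le6\phi(K^*)\le6c_1^3\phi(k).\end{aligned}$$
With (14), this proves the first estimate.

Under the additional hypotheses, no index is exceptional: for $j=-1$, use $K_{-1}=m/2$ and $\mathcal E(x_0)\le\phi(m/2)$. The proof for $v$ is the same, with $\phi=\rho\theta$, $\theta(m)=1$ and $v(x_0)\le R$. ∎

#### 4.3.1. Rate in the merely convex case

**Proposition 2.** *Let Assumptions 1 and 2 hold with $\mu=0$.*

*(a) For any $\hat M,\hat R>0$ and $\hat\Lambda\ge0$, we have $f(\hat x_k)\to f^*$ and $v(\hat x_k)\to0$ almost surely. Moreover,*
$$\limsup_{k\to\infty}\sqrt k\;\mathbb E|f(\hat x_k)-f^*|\le c\,\hat M\hat R,\qquad\limsup_{k\to\infty}k\,\mathbb Ev(\hat x_k)\le c\,\hat R\sqrt m,$$
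*where $c$ depends only on the ratios $R/\hat R$, $M/\hat M$ and $M_1\hat R/\hat M$.*

*(b) If $\hat R\ge R$, $\hat M\ge M+4M_1\hat R$ and $\hat\Lambda\ge\max\{\|\lambda\|_1,\hat M\}$, then for all $k\ge m$,*
$$\mathbb E|f(\hat x_k)-f^*|\le C\hat R\Big(\frac{\hat M}{\sqrt k}+\hat\Lambda\,\theta(k)\Big),\qquad\mathbb Ev(\hat x_k)\le C\hat R\,\theta(k).$$

*Proof.* Here $\kappa_j\le\kappa:=M_1\hat R/\hat M$. By (15),
$$\limsup_{j\to\infty}\chi_j\le e^{16\kappa^2}\Big[\frac{R^2}{2\hat R^2}+2\Big(\frac M{\hat M}+2\kappa\Big)^2\Big].$$
Lemma 4, with $\bar\chi$ equal to this bound plus one, gives (a).

In case (b), $\kappa\le\frac14$, $M/\hat M+2\kappa\le1$ and $\|\lambda\|_1\theta\le\eta$. Thus $\chi_j\le3.5e<10$ for all $j$. By (2), $\mathcal E(x_0)\le\hat M\hat R\le\rho(m)\eta(m)$, and also $R\le\rho(m)$. The last part of Lemma 4 applies. ∎

**Remark 1.** Part (a) needs no knowledge of the multipliers or the Hoffman constant; one may take $\hat\Lambda=0$. By part (b), for $\epsilon\le\hat M\hat R$, an expected error $\epsilon$ and an expected violation $\epsilon/\hat\Lambda$ are reached within
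$$O\bigg(\frac{\hat M^2\hat R^2}{\epsilon^2}+m\Big(\frac{\hat\Lambda\hat R}\epsilon\Big)^{2/3}+\frac{\sqrt m\,\hat\Lambda\hat R}\epsilon\bigg)$$
iterations. This is the last row of the table.

**Remark 2.** Suppose a bound $\Lambda_2\ge\|\lambda\|_2$ is known instead, with $\hat M,\hat R$ as in part (b). Replace $\hat\Lambda\theta(K)$ by $\Lambda_2m/K$ in $\eta$. Then (4) gives $\Gamma\le\hat R^2/2$, and one run reaches expected error $\epsilon$ in $O(\hat M^2\hat R^2/\epsilon^2+m+m\Lambda_2\hat R/\epsilon)$ expected iterations. Euclidean sliding has an extra factor $\|A\|\ge1$ in the last term.

#### 4.3.2. Rate in the strongly convex case

**Proposition 3.** *Let Assumptions 1 and 2 hold with $\mu>0$.*

*(a) For any $\hat M>0$ and $\hat\Lambda\ge0$, we have $\hat x_k\to x^*$ almost surely. Moreover,*
$$\limsup_{k\to\infty}k\,\mathbb E\,\mathcal E(\hat x_k)\le c\,\frac{\hat M^2}\mu,\qquad\limsup_{k\to\infty}k^{3/2}\,\mathbb Ev(\hat x_k)\le c\,\frac{\hat M\sqrt m}\mu,$$
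*where $c$ depends only on $M/\hat M$.*

*(b) If $\hat M\ge M$, $\hat\Lambda\ge\max\{\|\lambda\|_1,\ M+(M_1+\mu)R\}$ and $m\ge(128M_1/\mu)^2$, then for all $k\ge m$,*
$$\mathbb E\,\mathcal E(\hat x_k)\le\frac C\mu\Big(\frac{\hat M^2}k+\frac{m\hat\Lambda^2}{k^2}+\frac{m^3\hat\Lambda^2}{k^3}\Big),\qquad\mathbb Ev(\hat x_k)\le\frac C\mu\,\eta(k)\theta(k).$$

The condition on $m$ can always be met by repeating constraints. The bounds then hold with the enlarged $m$.

*Proof.* Now $S_j=32/\mu$ and $\rho(K_{j-1})^2\le8\rho(K_j)^2$. For $j\ge1$, Proposition 1 gives
$$\mathbb E\|\bar x_{j-1}-x^*\|^2\le\tfrac1{16}\chi_{j-1}\rho(K_{j-1})^2\le\tfrac12\chi_{j-1}\rho(K_j)^2 .$$
So the first term in the brackets of (15) is at most $\chi_{j-1}/4$. Since $\kappa_j\to0$, it follows that $\limsup_j\chi_j\le\frac83(M/\hat M)^2$. Lemma 4 gives (a).

In case (b), $\kappa_j\le\frac14$ and $R\le\hat\Lambda/\mu\le\rho(m)$. Hence
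$$\chi_0\le6e,\qquad\chi_j\le e\,(\chi_{j-1}/4+5.5)\quad\text{for }j\ge1 .$$
By induction, $\chi_j\le50$ for all $j$. Finally, (2) gives $\mathcal E(x_0)\le\hat\Lambda R\le\hat\Lambda^2/\mu\le\rho(m)\eta(m)$. The last part of Lemma 4 applies. ∎

## 5. Lower Bounds

A method that stores all constraints and computes for free needs only $m$ constraint accesses. A meaningful lower bound must therefore restrict how constraints are used.

Call a possibly randomized method *violation-driven* if it starts at $0$ and obeys these rules:

- In each iteration it may request $f$ and a subgradient at one point, and test one constraint of its choice at one point.
- A test reveals $(a_i,b_i)$ if the constraint is violated. Otherwise it reports only that the constraint holds.
- All query points and the output lie in the span of the subgradients and normals revealed so far.

Random projection methods with any adaptive sampling rule are of this type. So is our method with $x_0=0$. Indeed, $q_i$ and the sums in (T3) are nonnegative multiples of residuals at averaged points. Until a constraint has been found violated, the method uses only the positive parts of its residuals.

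**Proposition 4.** *Let $M,R,\Lambda,\mu>0$ and $m\le k\le m^2/18$, and put*
$$\zeta=\frac M{\sqrt k}+\min\Big\{M,\ \Lambda\Big(\frac mk\Big)^{3/2}\Big\}.$$
*For every violation-driven method with output $\hat x$ after $k$ iterations, there are problems (1), in a suitable dimension, with exact subgradients and $\|\lambda\|_1\le\Lambda$, as follows.*

*(a) A convex problem with $M_1=0$ and $\|x^*\|\le R$, for which $\mathbb E|f(\hat x)-f^*|\ge R\zeta/C$.*

*(b) A $\mu$-strongly convex problem with $M_1=\mu$ and $\|x^*\|\le M/\mu$, for which $\mathbb E|f(\hat x)-f^*|\ge\zeta^2/(C\mu)$.*

*With $\zeta=M/\sqrt k$, both statements hold for every $k\ge1$.*

The proof is given in Appendix A. It adapts the randomly ordered chain of [10] to linear inequalities.

Let $\Lambda\ge M$. Then Propositions 2(b) and 3(b) match these bounds, up to absolute constants, in the two ranges
$$m(\Lambda/M)^{2/3}\le k\le m^2/18\qquad\text{and}\qquad k\ge\tfrac1{18}\max\{m^2,\ m\Lambda^2/M^2\}.$$
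If $\Lambda\le M\sqrt m$, these ranges cover every $k\ge m(\Lambda/M)^{2/3}$. Below that threshold, the upper bounds do not improve on the initial error bound.

## 6. Conclusion

With one subgradient and one constraint per iteration, linear constraints need not affect the leading term of the convergence rate. A shifted barrier with matching sampling weights removes the logarithms from the rates of [1], and confines the effect of $m$ and of the multipliers to lower-order terms.

Unlike the method of [1], ours stores $O(m)$ extra scalars and must be able to choose which constraint to read. For merely convex $f$, we prove almost sure convergence of the function values and violations, but not of the outputs to a single solution. Optimality is shown only among violation-driven methods, and remains open for $m^2\ll k\ll m\Lambda^2/M^2$. The absolute constants have not been optimized.

## Appendix A. Proof of Proposition 4

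It suffices to treat the two terms of $\zeta$ separately. Write $\xi_0,\xi_1,\dots$ for the coordinates of $x$, and set $\mu=0$ in case (a).

*The first term.* We use the classical construction [23, Section 3.2]. Let every constraint be $\xi_0\le1$, so that $\lambda=0$. In cases (a) and (b), respectively, take
$$f=M\max\Big\{\xi_1,\dots,\xi_{k+1},-\frac R{\sqrt{k+1}}\Big\},\qquad f=\frac M2\max_{1\le j\le k+1}\xi_j+\frac\mu2\|x\|^2 .$$
The oracle uses the smallest maximizing index, so each call adds at most the next coordinate to the span. The output has $\xi_{k+1}=0$, and hence $f(\hat x)\ge0$. The optimal values are $-MR/\sqrt{k+1}$ and $-M^2/(8\mu(k+1))$. They are attained at points of norm $R$ and $M/(2\mu\sqrt{k+1})$, and Assumption 2 holds as required.

*The second term.* Let $N=\lceil8k/m\rceil$, so that $8\le N\le9k/m\le m/2$. Put
$$G=\min\Big\{\frac M2,\frac\Lambda{5N^{3/2}}\Big\},\qquad B=\begin{cases}R/3&\text{in case (a)},\\G/(5\mu)&\text{in case (b)},\end{cases}\qquad\alpha=\frac B{N^{3/2}} .$$
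For $\sigma\in\{0,1\}$, minimize $f=-G\xi_0+\frac\mu2\|x\|^2$ subject to
$$\begin{aligned}c_0:&\quad\xi_0/\sqrt N-\xi_1\le-N\alpha,\\c_j:&\quad\xi_j-\xi_{j+1}\le\alpha\qquad(1\le j<N),\\c_N:&\quad\xi_N\le\alpha+\sigma N\alpha,\end{aligned}$$
and $m-N-1$ copies of $\xi_{N+1}\le1$. Normalize the rows and put them in uniformly random order.

Adding $c_0,\dots,c_N$ shows that $\xi_0\le\sigma B$ on the feasible set. Let $x^\sigma$ make all of $c_0,\dots,c_N$ tight, with $\xi_{N+1}=0$. This point has $\xi_0=\sigma B$ and $0\le\xi_j\le2N\alpha$ for $1\le j\le N$, so $\|x^\sigma\|^2\le5B^2$.

In case (a), $x^\sigma$ is optimal, and we take it as $x^*$. In case (b), the relations $f(x^*)\le f(x^\sigma)$ and $\xi_0^*\le\sigma B$ give $\|x^*\|\le\|x^\sigma\|$. In both cases $\mu\|x^*\|\le G$, so the bounds on $\|x^*\|$ and on the gradients hold. The optimal values satisfy $f_0^*\ge0$ and $f_1^*\le f(x^1)\le-GB/2$.

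Before normalization, stationarity gives the multiplier of $c_j$ as
$$\sqrt N(G-\mu\xi_0^*)-\mu\sum_{l=1}^j\xi_l^*\le3G\sqrt N .$$
The other multipliers vanish. The rows have norm at most $\sqrt2$, so after normalization
$$\|\lambda\|_1\le3\sqrt2\,G\sqrt N(N+1)\le5GN^{3/2}\le\Lambda .$$

Now run the method with $\sigma=0$, and fix its random seed. While only $c_0,\dots,c_{j-1}$ have been revealed, all query points are supported on coordinates $0,\dots,j$. At such points, $c_j$ is the only unrevealed constraint that can be violated. Call this period phase $j$.

Given the history before phase $j$, the position of $c_j$ is uniform among the $m-j\ge m/2$ unrevealed positions. Until $c_j$ is revealed, the sequence of tests does not depend on that position. Hence, with conditional probability at least $1/2$, the phase is *long*, meaning that it takes more than $m/4$ tests. A phase that never starts or never ends also counts as long.

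The number of long phases therefore stochastically dominates a binomial variable with parameters $N+1$ and $1/2$. With probability at least $1/2$, it is at least $(N+1)/2$. On this event, revealing $c_N$ takes more than $Nm/8\ge k$ tests.

The constraint $c_N$ is weaker for $\sigma=1$. So, on the same event, the method receives the same answers and returns the same point for both values of $\sigma$. The two problems have the same objective, and their optimal values differ by at least $GB/2$. Their expected errors thus sum to at least $GB/4$. For some $\sigma$ and some fixed order of the rows,
$$\mathbb E|f(\hat x)-f^*|\ge GB/8 .$$
The right side equals $GR/24$ in case (a) and $G^2/(40\mu)$ in case (b). Since $N\le9k/m$, we have $G\ge\min\{M,\Lambda(m/k)^{3/2}\}/135$, which completes the proof. ∎
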